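# A short proof of the asymptotic properties of augmented weighting estimators for external comparators

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatments studied in separate trials can be compared if either outcome means or difference effect measures are transportable between the trial populations. Ung and colleagues gave an augmented weighting estimator for each case and showed that it is model multiply robust, rate robust, and asymptotically normal. We prove these properties for both estimators at once. The argument uses one conditional expectation given the covariates and one decomposition of the estimation error. It requires no pathwise derivative, no change of measure between populations, no expansion of the estimated normalizing constant, and no enumeration of misspecified models. The efficiency comparison between the two estimators then reduces to the Pythagorean theorem.

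**Key words:** external comparators; transportability; augmented weighting; multiple robustness; asymptotic normality

## 1 INTRODUCTION

When no trial has compared two treatments directly, investigators may pair a trial of one treatment with external data on the other. Ung et al. [1] examined two ways of doing so. Transportability in *mean* uses the two arms of interest, whereas transportability in *effect measure* also uses the arms that received a treatment common to both sources. In their psoriasis example, etanercept is compared with placebo either directly or through ustekinumab. Their main results, Theorems 3 and 4 of [1], describe the large sample behavior of the corresponding augmented weighting estimators.

Such results descend from work on missing data and double robustness [2, 3]. The closest precedents are Dahabreh et al. [4], who carry the estimated normalizing constant as an additional nuisance parameter, and Zeng et al. [5], who study a more general transported mean by first expanding the numerator of its estimator. General treatments proceed through Riesz representers [6, 7] or von Mises expansions [8]. Ung et al. derive influence functions by pathwise differentiation, treat the two estimators separately, and compare them through two further lemmas.

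In this paper, we obtain the results from two familiar devices. The first is the classical calculation that writes the bias of an augmented estimator as a product of errors [3, 6, 8]. The second is to clear the denominator of a ratio before centering it, as in estimating equations for the effect on the treated [9]. Neither device is new. Our contribution is to apply them to an arbitrary contrast of arms, so that one remainder governs every assertion about both estimators. Proofs are collected in the Supplement below, and Section S1 contains the entire proof of the main theorem.

## 2 SAMPLING AND DATA STRUCTURE

### 2.1 Sampling

We observe $n$ independent copies of $O=(X,S,A,Y)$ from the law $P$ of the combined populations. Here $X$ denotes baseline covariates, $S$ indicates the index trial ($S=1$) or the external data ($S=0$), $A$ is treatment, and $Y$ is an integrable outcome. Let $\zeta=\Pr[S=1]\in(0,1)$. Section S5 covers sample sizes fixed by design.

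We write $\mathbb P_nf$ for a sample average, $Pf=\int f\,dP$, and $\|f\|=(Pf^2)^{1/2}$. Fitted functions are held fixed in these integrals.

### 2.2 Data structure

An *arm* is a pair $j=(s,a)\in\{(1,1),(1,0),(0,2),(0,0)\}$, with indicator $I_j=I(S=s,A=a)$. Suppressing the argument $X$, define

$$p=\Pr[S=1\mid X],\qquad e_j=\Pr[A=a\mid X,S=s],\qquad g_j=\mathrm E[Y\mid X,I_j=1].$$

The conditional probability of arm $j$ is $q_j=\mathrm E[I_j\mid X]$, so $q_{1,a}=p\,e_{1,a}$ and $q_{0,a}=(1-p)e_{0,a}$.

For the arms in use, we assume that $Sg_j$ is integrable and that positivity holds: $p<1$ and $e_j>0$ almost surely (conditions A3, A5, and A7 of [1]). Where $p=0$, the functions $e_{1,a}\in(0,1]$ and $g_{1,a}$ may be defined arbitrarily.

## 3 IDENTIFICATION

### 3.1 Causal estimand and identifiability conditions

Let $Y^a$ be the potential outcome under treatment $a$, with no effect of study engagement, and let $\mu_{s,a}=\mathrm E[Y^a\mid X,S=s]$. The causal estimand is $\mathrm E[Y^1-Y^2\mid S=1]$. Besides positivity, the conditions of [1] are as follows.

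**(A1)** *Consistency.* $Y=Y^a$ when $A=a$.

**(A2, A6)** *Mean exchangeability over treatment.* $\mu_{s,a}=\mathrm E[Y^a\mid X,S=s,A=a]$ for each arm in use.

**(A4)** *Transportability in mean.* $\mu_{1,2}=\mu_{0,2}$ where $p>0$.

**(A4′)** *Transportability in effect measure.* $\mu_{1,2}-\mu_{1,0}=\mu_{0,2}-\mu_{0,0}$ where $p>0$.

### 3.2 Identification

Define $\gamma_j=\mathrm E[g_j\mid S=1]$ and

$$\psi=\gamma_{1,1}-\gamma_{0,2},\qquad \phi=(\gamma_{1,1}-\gamma_{1,0})-(\gamma_{0,2}-\gamma_{0,0}).$$

**Theorem 1** (Theorems 1 and 2 of [1]). *Suppose A1, A2, and A6 hold. The causal estimand equals $\psi$ under A4 and equals $\phi$ under A4′.*

Both functionals have the form $\theta=\sum_jc_j\gamma_j$, where $c_j=\pm1$ and the sum runs over the arms in use. From now on we work with any such $\theta$.

## 4 ESTIMATION

### 4.1 A product identity and the first order influence function

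Define the weights

$$r_{1,a}=\frac1{e_{1,a}},\qquad r_{0,a}=\frac{p}{(1-p)e_{0,a}},\qquad\text{so that}\quad q_jr_j=p\ \text{ in every arm.}\tag{1}$$

Given working functions $p'\in[0,1)$, $e_j'\in(0,1]$, and $g_j'$, form $q_j'$ and $r_j'$ by the same formulas, and put

$$H'=\sum_jc_j\big\{Sg_j'+I_jr_j'(Y-g_j')\big\}.$$

We write $H$, $\widehat H$, and $H^*$ for this expression at the true nuisance functions, at their estimates, and at the nonrandom limits of those estimates.

**Lemma 1.** *If $H'$ is integrable, then*

$$P(H'-\theta S)=\sum_jc_j\,P\big[(p-q_jr_j')(g_j'-g_j)\big].\tag{2}$$

Informally, the first factor is the error in the weight and the second is the error in the outcome model. At the true nuisance functions, set

$$D=\frac{H-\theta S}{\zeta}=\sum_jc_j\Gamma_j,\qquad \Gamma_j=\frac{S(g_j-\gamma_j)+I_jr_j(Y-g_j)}{\zeta}.$$

For $\theta=\psi$ and $\theta=\phi$, $D$ is exactly the function denoted in [1] by $\Psi$ and $\Phi$, respectively. The main proof uses only this formula. Section S4 recovers its interpretation as the efficient influence function from Lemma 1.

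### 4.2 Augmented weighting estimators

With $\widehat\zeta=\mathbb P_nS$, define

$$\widehat\theta=\mathbb P_n\widehat H\big/\widehat\zeta.$$

For $\theta=\psi$ and $\theta=\phi$, these are the estimators $\widehat\psi_{\rm AW1}$ and $\widehat\phi_{\rm AW1}$ of [1], with each arm weighted as in its influence function $\Gamma_j$.

### 4.3 Asymptotic properties of the augmented weighting estimators

The technical conditions of [1] appear in a supplement that was not available to us, so we state ours in full.

**(B1)** *Stability.* With probability tending to one, $\widehat H$ belongs to a fixed $P$-Donsker class of square integrable functions that contains $H^*$. In addition, $\|\widehat H-H^*\|=o_P(1)$.

**(B2)** *Bounded estimated weights.* $M_n=\max_j\sup_x\widehat r_j(x)=O_P(1)$.

Condition B1 corresponds to assumptions (i)–(iii) of [4]; see Section S5. Condition B2 serves only to express rate requirements through

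$$\rho_n=\sum_{j=(s,a)}\Big\{\|\widehat e_j-e_j\|+(1-s)\|\widehat p-p\|\Big\}\,\|\widehat g_j-g_j\|.$$

A nuisance model is *correctly specified* if its limit is the true function.

**Theorem 2** (Theorems 3 and 4 of [1]). *Suppose B1 holds.*

**(a) Consistency.** *Suppose that $g_{1,a}$ or $e_{1,a}$ is correctly specified for each index arm in use, and that $g_{0,a}$ or the pair $\{p,e_{0,a}\}$ is correctly specified for each external arm in use. Then $\widehat\theta\to\theta$ in probability. If also B2 holds and $\rho_n=O_P(n^{-1/2})$, then $\widehat\theta-\theta=O_P(n^{-1/2})$.*

**(b) Asymptotic normality.** *If all models are correctly specified, B2 holds, and $\rho_n=o_P(n^{-1/2})$, then*

$$\sqrt n(\widehat\theta-\theta)=\sqrt n\,\mathbb P_nD+o_P(1)\ \xrightarrow{d}\ \mathcal N\big(0,\mathrm E[D^2]\big).$$

The correct model in part (a) may differ from arm to arm. Because $\rho_n$ involves only products, a fast rate for one model can offset a slow rate for its partner. Taking $\theta=\gamma_{1,0}-\gamma_{0,0}$ also gives Lemma 4 of [1].

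The specification requirement in part (b) cannot be replaced by that in part (a). For example, take no covariates, four equally likely arms, and $Y\sim\mathcal N(0,1)$ independent of the arm. Use the true probabilities, $\widehat g_{0,2}=0$, and the incorrect $\widehat g_{1,1}=1$. For $\theta=\psi=0$ we have $\rho_n=0$ and $\widehat H=H+S-2I_{1,1}$. The asymptotic variance is then $10$, whereas $\mathrm E[\Psi^2]=8$.

### 4.4 Comparing the efficiency of the two estimators

Let $\Delta=\Gamma_{1,0}-\Gamma_{0,0}=\Psi-\Phi$ and $\sigma_j^2=\mathrm{Var}[Y\mid X,I_j=1]$. If the mean under the common treatment is transportable, then A1, A2, and A6 give $g_{1,0}=g_{0,0}$ where $p>0$, and hence $\psi=\phi$.

**Theorem 3** (Lemma 5 and Theorem 5 of [1]). *Suppose $\Psi$ and $\Phi$ are square integrable and $g_{1,0}=g_{0,0}$ where $p>0$. Then $\mathrm E[\Psi\Delta]=0$ and*

$$\mathrm E[\Phi^2]-\mathrm E[\Psi^2]=\mathrm E[\Delta^2]=\zeta^{-2}\,\mathrm E\big[p\,(r_{1,0}\sigma_{1,0}^2+r_{0,0}\sigma_{0,0}^2)\big].$$

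Under Theorem 2(b), this is the difference between the two asymptotic variances. It is strictly positive except when both conditional variances vanish almost surely in the index population. The strict inequality stated in [1] must be read as excluding this degenerate case.

## 5 DISCUSSION

Three choices keep the proof short. Centering at $\theta S$ makes $\widehat\zeta$ an exact multiplier of the error, so it need not be expanded. Conditioning on $X$ alone puts index and external arms into the same formula, without a density ratio argument. Finally, leaving the contrast unspecified removes the need to repeat the analysis for each identification strategy. Consistency and normality then differ only in how the same remainder is bounded.

Relative to the general theory [6–9], the gain lies in these omitted steps, and the underlying principle of product bias is the same. Like Theorems 3 and 4 of [1], our results concern the estimators with non-normalized weights.

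## SUPPLEMENT

### S1 Proof of the main theorem

Besides the classical limit theorems, we use the asymptotic equicontinuity of Donsker classes [10, Lemma 19.24]: if random functions $\widehat f$ lie in a fixed $P$-Donsker class with probability tending to one, and $\|\widehat f-f\|=o_P(1)$ for some $f\in L_2(P)$, then $(\mathbb P_n-P)(\widehat f-f)=o_P(n^{-1/2})$. Thus B1 gives

$$\|\widehat H-H^*\|=o_P(1),\qquad(\mathbb P_n-P)(\widehat H-H^*)=o_P(n^{-1/2}).\tag{3}$$

**Proof of Lemma 1.** In every arm,

$$\mathrm E\big[Sg_j'+I_jr_j'(Y-g_j')\mid X\big]=pg_j'+q_jr_j'(g_j-g_j')=pg_j+(p-q_jr_j')(g_j'-g_j).$$

Multiply by $c_j$, sum, and take expectations, using $\sum_jc_jP(pg_j)=\theta\zeta=P(\theta S)$. ∎

**Proof of Theorem 2.** Let $R_n=P(\widehat H-\theta S)$. By the definition of $\widehat\theta$ and (3),

$$\widehat\zeta\,(\widehat\theta-\theta)=\mathbb P_n(\widehat H-\theta S)=(\mathbb P_n-P)(H^*-\theta S)+R_n+o_P(n^{-1/2}).\tag{4}$$

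Here $\widehat\zeta\to\zeta>0$, and the first term on the right is $O_P(n^{-1/2})$ by the central limit theorem. It remains to bound $R_n$.

Under the specification requirement in (a), every arm has $g_j^*=g_j$ or, by (1), $q_jr_j^*=p$. Lemma 1 gives $P(H^*-\theta S)=0$. Hence

$$|R_n|=|P(\widehat H-H^*)|\le\|\widehat H-H^*\|=o_P(1),$$

which proves consistency.

For the rate, the definitions of the weights give

$$p-q_{1,a}\widehat r_{1,a}=p\,\widehat r_{1,a}(\widehat e_{1,a}-e_{1,a}),\qquad p-q_{0,a}\widehat r_{0,a}=(p-\widehat p)+\widehat r_{0,a}(\widehat q_{0,a}-q_{0,a}),$$

and $|\widehat q_{0,a}-q_{0,a}|\le|\widehat p-p|+|\widehat e_{0,a}-e_{0,a}|$. Lemma 1 and the Cauchy–Schwarz inequality therefore yield $|R_n|\le(1+M_n)\rho_n$. This completes (a).

In (b), the same bound gives $R_n=o_P(n^{-1/2})$, and $H^*-\theta S=\zeta D$ has mean zero. The conclusion follows from (4), the central limit theorem, and Slutsky's lemma. ∎

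*Remark.* Equation (4) also shows that the argument loses nothing under other rate conditions. Under B1 alone, $\widehat\theta$ is consistent if and only if $R_n=o_P(1)$, and $\sqrt n$-consistent if and only if $R_n=O_P(n^{-1/2})$. With correct limits, the expansion in (b) holds if and only if $R_n=o_P(n^{-1/2})$. In each case $R_n$ is given exactly by (2).

### S2 Proof of Theorem 1

Consistency, exchangeability, and positivity give $\mu_j=g_j$ where $p>0$, for each arm in use. On that set, $\mu_{1,1}-\mu_{1,2}$ equals $g_{1,1}-g_{0,2}$ under A4 and equals $g_{1,1}-g_{1,0}-g_{0,2}+g_{0,0}$ under A4′. Average over $X$ given $S=1$. ∎

### S3 Proof of Theorem 3

The hypothesis cancels the terms $S(g_j-\gamma_j)$ in $\Delta$, leaving

$$\zeta\Delta=I_{1,0}\,r_{1,0}(Y-g_{1,0})-I_{0,0}\,r_{0,0}(Y-g_{0,0}).$$

So $\Delta$ vanishes unless $A=0$, and it has mean zero given $(X,S,A)$. When $A=0$, $\Psi$ is a function of $(X,S)$ alone. Thus $\mathrm E[\Psi\Delta]=0$, and $\Phi=\Psi-\Delta$ gives $\mathrm E[\Phi^2]=\mathrm E[\Psi^2]+\mathrm E[\Delta^2]$. To evaluate $\mathrm E[\Delta^2]$, square the display and use $I_{1,0}I_{0,0}=0$ and $q_jr_j^2=pr_j$. ∎

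### S4 The function $D$ is the efficient influence function

This section is not needed for Theorems 1–3. It follows the known route from a second order remainder to a pathwise derivative [8].

Assume $D\in L_2(P)$ and put $v_j=\mathrm E[\,|Y-g_j|\mid X,I_j=1]$. The terms $c_jI_jr_j(Y-g_j)$ have disjoint supports and an integrable sum. Hence $P(pv_j)=P(I_jr_j|Y-g_j|)<\infty$.

Let $dP_t=(1+tu)\,dP$, where $Pu=0$, $|u|\le1$, and $|t|\le1/2$. If $\mathrm E[Z\mid V]=0$, then

$$\big|\mathrm E_t[Z\mid V]\big|=\left|\frac{t\,\mathrm E[uZ\mid V]}{1+t\,\mathrm E[u\mid V]}\right|\le2|t|\,\mathrm E\big[|Z|\mid V\big].$$

Apply this to $S-I_jr_j$ given $X$, and to $Y-g_j$ given $X$ within arm $j$. We obtain

$$|p_t-q_{j,t}r_j|\le4|t|\,p,\qquad|g_{j,t}-g_j|\le2|t|\,v_j.$$

Now use Lemma 1 under $P_t$, taking the nuisance functions of $P$ as the working functions. Its right side is $O(t^2)$, so

$$t\zeta\,P(Du)-(\theta_t-\theta)P_tS=P_t(H-\theta_tS)=O(t^2).$$

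Therefore $d\theta_t/dt|_{t=0}=P(Du)$. Bounded scores are dense among the mean-zero functions in $L_2(P)$, so $D$ is the unique nonparametric influence function.

If the treatment probabilities are known, $P_t$ remains in the model whenever $u$ is a mean-zero function of $(X,S)$ plus a function with mean zero given $(X,S,A)$. The function $D$ has this form. Truncating and recentering its two parts shows that it is an $L_2$ limit of bounded scores of this form. It thus lies in the tangent space of the smaller model and is efficient there too. ∎

### S5 Other forms of the technical conditions

*Normalized or arm-specific conditions.* The proof of Theorem 2 uses B1 only through (3) and $H^*\in L_2(P)$. These properties are preserved by finite sums, so B1 may be imposed arm by arm. It may also be imposed, as in [4], on $\widehat f=\widehat H/\widehat\zeta$ and $f^*=H^*/\zeta$. Then (3) follows from

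$$\widehat H-H^*=\widehat\zeta(\widehat f-f^*)+(\widehat\zeta-\zeta)f^*.$$

*Independent training data.* If the nuisance functions are fitted on an independent sample, the first statement in (3) implies the second by the conditional Chebyshev inequality. No Donsker condition is then needed.

*Almost sure consistency.* Suppose that, almost surely, $\widehat H$ eventually lies in the class in B1 and $\|\widehat H-H^*\|\to0$. Donsker classes are almost surely Glivenko–Cantelli [11, Section 2.1]. Under the specification requirement in (a), it follows that $\mathbb P_n\widehat H\to PH^*=\theta\zeta$, so $\widehat\theta\to\theta$ almost surely. The same argument applies to $\widehat f$.

*Fixed sample sizes.* Suppose the two sources are independent random samples of fixed sizes with $n_{S=1}/n\to\zeta$, and the class in B1 is Donsker within each source. Let $P^{(n)}$ mix the source laws in their actual proportions. This leaves $\theta$, $e_j$, and $g_j$ unchanged, and $p$ in $\rho_n$ now refers to $P^{(n)}$.

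The difference $\mathbb P_n-P^{(n)}$ is a weighted sum of two independent centered empirical measures. Thus (2)–(4) and the bound $|R_n|\le(1+M_n)\rho_n$ hold with $P^{(n)}$ in place of $P$. Consistency follows because $P^{(n)}(H^*-\theta S)\to P(H^*-\theta S)=0$. The limiting variance in (b) is $\mathrm E[\mathrm{Var}(D\mid S)]$, which equals $\mathrm E[D^2]$ because $\mathrm E[D\mid S]=0$.
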